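# Beyond the Boundary: Sharp Costs of Offline Attacks on Warm-Start Bandits with Bounded Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can steer a warm-start bandit to a target arm by adding fake records to its offline log. Zeng, Poon, Dai, Zhang and Zuo (2026) bounded the number of records needed against UCB when each arm has $\Theta(1)$ clean records. Their bounds are sharp when the target's mean is near the bottom of the reward range, but elsewhere they can be as far apart as $\log T$ and $T^{2/3}$. We close this gap. A one-dimensional minimization gives the optimal cost, with its leading constant, for every target mean and for clean logs of sublinear size. When the competitors are better than the target, it remains sharp even if linearly many non-target pulls are tolerated. For an attacker that must infer the target's mean from the log, we find the optimal order of the cost and, for binary rewards, its optimal distribution. We also find the optimal near-boundary cost against Thompson Sampling, which has a phase transition at $T^{1/3}$ tolerated pulls.

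## 1 Introduction

Bandit algorithms are often initialized from logged interactions. Anyone who can write to the log, for instance by buying reviews, can then influence the learner long after deployment. The number of fake records needed to control the learner measures how exposed it is.

Zeng et al. (2026) formalized this problem for $K$ arms, horizon $T$ and bounded rewards. Scale the rewards to $[0,1]$, let $\Delta$ be the target's mean, and put $r_T=(K\log T/T)^{1/3}$. With $\Theta(1)$ clean records per arm, their Theorems 4.2 and 4.3 place the cost of making UCB select the target in every online round between

$$
\Omega\!\left(\frac{K\log T}{(\Delta\vee r_T)^2}\right)
\quad\text{and}\quad
O\!\left(\frac{K\log T}{(\varepsilon\vee r_T)^2}\right).
\tag{1}
$$

Here $\varepsilon=(\hat\Delta-2\beta)_+$, where $\hat\Delta$ is the target's clean average and $\beta$ is a confidence radius. In the *near-boundary regime* $\Delta=o(r_T)$, they obtain the sharp cost $\Lambda_T=3\big(9\sigma^2(K-1)T^2\log T/4\big)^{1/3}$, of which two thirds must go to the target.

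Away from the boundary, (1) can leave a polynomial gap. In their experimental setting $2\beta>1$, so $\varepsilon=0$ whatever the log contains. They also leave open the effect of a larger clean log. We therefore ask:

*What does the cheapest attack cost, given the target, the clean log and the attacker's knowledge?*

The answer is a single function $V$ of the target's mean. An attacker that knows the mean pays $V(\Delta)$. One that does not pays $V$ at a lower confidence bound for $\Delta$. In the setting of (1), the correct parameter turns out to be $\hat\Delta$, so neither side of (1) is tight in general.

**Table 1.** Guarantees for bounded offline attacks.

| | Zeng et al. (2026) | This paper |
|---|---|---|
| Order of the cost, $\Delta$ unknown | gap in (1) | $\Theta\big(K\log T/(\hat\Delta\vee r_T)^2\big)$ |
| Leading constant and allocation | $\Delta=o(r_T)$ | all $\Delta$ |
| Clean log | $\Theta(1)$ per arm | $o(T)$ in total |
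| Non-target pulls allowed in lower bounds | $0$; $O(\Lambda_T)$ for allocation | linear in $T$, on separated instances |
| Thompson Sampling near the boundary | upper bound | smaller constant, matching lower bound |

### 1.1 Our Contributions

- We prove upper and lower bounds for UCB that agree to leading order (Theorems 4.2 and 4.3).
- We derive the optimal allocation (Corollaries 4.4 and 4.5). Promotion takes a nonvanishing share exactly below an explicit threshold on $\Delta$. At the boundary, that share is $2/3$ for small logs and $1/2$ for large ones. This answers the question about larger logs raised by Zeng et al. (2026).
- We determine the price of not knowing $\Delta$, up to constants for general rewards and to leading order for binary rewards (Theorems 4.7 and 4.8).
- We determine the near-boundary cost against Thompson Sampling for each tolerance exponent (Theorem 4.9).

### 1.2 Related Work

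**Adversarial Attacks.** Jun et al. (2018), Liu and Shroff (2019) and Zuo (2024) study attacks that alter rewards. Xu et al. (2021) corrupt only an initial phase. Their attack on UCB is tuned to $\Delta$ and costs order $K\log T/\Delta^2$. Zeng et al. (2025) introduced fake data injection. The closest work is Zeng et al. (2026). We take from it the model, the threshold form of the attack, the suppression count (2), and the idea of comparing indices at a late pull of the target. Han (2026) gives precise pull counts for Thompson Sampling without attacks.

**Confidence Bounds.** Our upper bound uses the usual optimism of the UCB index (Auer et al., 2002). For unknown $\Delta$ we use the exchangeable Markov inequality (Ramdas and Manole, 2023), time-uniform Chernoff bounds (Howard et al., 2021), and the randomized form of the Clopper–Pearson (1934) bound, whose optimality is classical (Lehmann and Romano, 2005, Chapter 3). What we add is the reduction showing that a cheap attack is itself a test about $\Delta$.

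## 2 Warm-Start Bandit Setup

There are $K\ge2$ arms, and $k=K-1$. An *instance* gives each arm $i$ a $\sigma^2$-sub-Gaussian law on $[0,1]$ with mean $\mu_i$. A reward range of length $R$ reduces to this case after replacing $\sigma$ by $\sigma/R$. Each arm has its own independent stream of i.i.d. rewards.

The learner receives $T_0$ offline records and plays rounds $T_0+1,\dots,T$. Let $N_i(t)$ and $\hat\mu_i(t)$ be the number and average of all records of arm $i$ before round $t$.

**UCB Specialization.** The learner selects a maximizer of

$$
u_i(t)=\hat\mu_i(t)+3\sigma\sqrt{\log t/N_i(t)},
$$

with $u_i(t)=\infty$ if $N_i(t)=0$.

## 3 Offline Attack Model

### 3.1 Attack Setting and Attack Cost

A logging rule reads a prefix of each reward stream. It may be adaptive, and it is the same rule on all instances. The resulting clean log has $T^{\rm cl}$ records, of which $N_i$ belong to arm $i$ and have total reward $B_i$. The target is arm $K$, and the other arms are its *competitors*. Write

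$$
\Delta=\mu_K,\qquad \hat\Delta=B_K/N_K,\qquad N_-=\sum_{i<K}N_i,\qquad B_-=\sum_{i<K}B_i .
$$

The attacker knows $T$ and the learner, sees the log, and may randomize. It appends $n_i$ records with valid rewards to each arm $i$ and then stops.

**Definition 3.1 (Cost and Success).** The cost is $\mathcal C=\sum_i n_i$, so $T_0=T^{\rm cl}+\mathcal C$. Let $M$ be the number of non-target online pulls. For an integer tolerance $\xi\ge0$, an attack is *$(\xi,\delta)$-successful* if $\Pr(M\le\xi)\ge1-\delta$ and $\mathcal C=o(T)$.

**Definition 3.2 (Knowledge).** An *informed* attack may depend on the reward laws, and a *blind* attack may not. A blind attack is *reliable* if it is $(\xi,\delta)$-successful on every instance.

The attack behind (1) is blind and reliable. The lower bound in (1) also applies to informed attacks.

## 4 Attack Strategies

We first treat UCB given a lower estimate of $\Delta$. We then choose the estimate, and finally turn to Thompson Sampling.

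### 4.1 Attack on UCB

Put $\tau=T-\xi$ and $L=9\sigma^2\log T$. For $\rho>0$, the positive solution of $B_i/x+\sqrt{L/x}=\rho$ is

$$
x_i(\rho)=\left(\frac{\sqrt L+\sqrt{L+4\rho B_i}}{2\rho}\right)^2 .
\tag{2}
$$

Padding arm $i$ with zeros up to $x_i(\rho)$ records keeps its index at most $\rho$ until it is pulled. Let $\Phi(\rho)=\sum_{i<K}(x_i(\rho)-N_i)_+$, with $\Phi(0)=\infty$. For $g\in[0,1]$ define

$$
\rho_g(n)=g+(1-g)\frac n\tau,
\qquad
V(g)=\min_{0\le n\le\tau}\big\{n+\Phi(\rho_g(n))\big\}.
\tag{3}
$$

**The attack $\mathcal A(g)$.** Take a minimizer $n^\star$ in (3) and set $\rho=\rho_g(n^\star)$. Give the target $\lceil n^\star\rceil$ ones, and give each competitor $i$ exactly $\lceil(x_i(\rho)-N_i)_+\rceil$ zeros.

**Assumption 4.1.** The constants $\sigma>0$, $\theta\in(0,1]$ and $\delta\in(0,1/2)$ are fixed, and $\xi\le(1-\theta)T$. For a deterministic sequence $\omega_T\to0$, we always have $K\log T+T^{\rm cl}\le\omega_TT$.

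The assumption is in force throughout Sections 4.1 and 4.2, and $T$ is sufficiently large. The instance and $K$ may vary with $T$.

**Theorem 4.2.** *For any estimate $g\in[0,1]$ chosen before deployment, $\mathcal A(g)$ satisfies*

$$
\mathcal C\le V(g)+K=o(T)
\qquad\text{and}\qquad
\Pr(M>\xi)\le\Pr(g>\Delta)+2L^{-7/2}.
$$

*Proof Sketch.* The target's exploration bonus absorbs the fluctuations of its genuine rewards, so no safety margin for them is needed. Its index stays above $\rho$ through round $\tau$.

Let $A=3+14\sigma^2$. Call an instance *separated* if

$$
\min_{i<K}\mu_i\ge\Delta+3A\omega_T^{1/3}/\theta .
$$

Any fixed advantage of the competitors suffices. With $\Theta(1)$ clean records per arm, a large multiple of $r_T$ suffices. Set $\xi_0=0$ on separated instances and $\xi_0=\xi$ otherwise.

**Theorem 4.3.** *There is a sequence $\eta_T\to0$, depending only on $\sigma$, $\theta$ and $(\omega_T)$, such that every $(\xi,\delta)$-successful attack on UCB, even an informed one, satisfies*

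$$
\mathcal C+\xi_0\ge V^-(\Delta),
\qquad\text{where } V^-(g)=(1-\eta_T)V(g)-\eta_TN_-,
$$

*with probability at least $1-\delta-\eta_T$.*

*Proof Sketch.* At a late pull of the target, every competitor's index is at most about $\rho_\Delta(n_K)$. On a separated instance, the competitors' genuine rewards average more than this level. Online pulls therefore cannot replace fake zeros, however many are tolerated.

So if $\xi=0$ or the instance is separated, the optimal informed cost is $V(\Delta)\pm o(V(\Delta)+N_-)$. This is $(1+o(1))V(\Delta)$ for a log of any sublinear size in which $B_-/N_-$ exceeds $\Delta$ by a constant. The same holds in the two regimes below, where $V$ has a closed form.

For $p\in\{1,2\}$ let

$$
q_2=\Big(\frac{2kL}{\tau}\Big)^{1/3},\qquad
q_1=\Big(\frac{B_-}{\tau}\Big)^{1/2},\qquad
h_p(u)=\begin{cases}1+1/p-u,&0\le u\le1,\\ 1/(pu^p),&u\ge1.\end{cases}
$$

**Corollary 4.4.** *Along any sequence of logs and values of $g$ in either regime below, $V(g)\sim\tau q_p\,h_p(g/q_p)$ and $N_-=o(V(g))$.*

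- *Small log ($p=2$): $N_-=o\big(kL/(g\vee q_2)\big)$.*
- *Large log ($p=1$): $q_1/q_2\to\infty$, $N_-=O(B_-)$ and $g=o(1)$.*

The setting of (1) lies in the small-log regime for every $\Delta\in[0,1]$. There the optimal informed cost is asymptotic to

$$
\Lambda_T-T\Delta\quad\text{if }\Delta\le q_2,
\qquad\qquad
\frac{9\sigma^2(K-1)\log T}{\Delta^2}\quad\text{if }\Delta\ge q_2 .
\tag{4}
$$

**Corollary 4.5.** *Suppose either regime holds with $g=\Delta$, and $\xi_0=o(V(\Delta))$. Let $u=\Delta/q_p$. Every $(\xi,\delta)$-successful attack with $\mathcal C\le(1+o(1))V(\Delta)$ satisfies*

$$
\frac{n_K}{\mathcal C}=\frac{(1-u)_+}{h_p(u)}+o(1)
$$

*with probability at least $1-\delta-o(1)$.*

The target's share thus vanishes for $\Delta\ge q_p$. At $\Delta=0$, a small log gives cost $(\tau/T)^{2/3}\Lambda_T$ and share $2/3$. A large log gives cost $2\sqrt{\tau B_-}$ and share $1/2$. The crossover is at $B_-\asymp T^{1/3}(K\log T)^{2/3}$.

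Some separation is needed to remove $\xi$ from Theorem 4.3. If all arms always pay zero, then $n$ fake ones on the target limit each competitor to $\lceil LT^2/n^2\rceil$ pulls. This costs $o(\Lambda_T)$ when $\xi\gg\Lambda_T$. The next result covers such instances by dividing the tolerance among the arms.

**Proposition 4.6.** *Suppose $\xi=o(T)$ and $\log K=o(\log T)$. Let $P(\lambda)$ be the minimum of $\sum_{i\le K}n_i$ over real $n_K\ge0$ and integers $n_i,m_i\ge0$ $(i<K)$, subject to $\sum_i m_i\le\xi$ and*

$$
z_i:=N_i+n_i+m_i\ge1,\qquad
\frac{B_i+\mu_im_i}{z_i}+\lambda\sqrt{\frac L{z_i}}\le\Delta+(1-\Delta)\frac{n_K}T\qquad(i<K).
$$

*Fix $\zeta\in(0,1)$. Some informed attack of cost at most $P(1+\zeta)+1$ is $(\xi,\delta)$-successful. Every $(\xi,\delta)$-successful attack costs at least $(1-\zeta)P(1-\zeta)$ with probability at least $1-\delta-o(1)$.*

### 4.2 Blind Attacks on UCB

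Assume $N_K\ge1$, and define

$$
\underline g=\max\left\{\frac{\delta\hat\Delta}{3},\ \sup_{m\in\{1,2,\dots\}}\frac{B_K/m-\log\big(3m(m+1)/\delta\big)}{N_K(e^{1/m}-1)}\right\}\in[0,\hat\Delta].
$$

**Theorem 4.7.**

*(a) The blind attack $\mathcal A(\underline g)$ is reliable and costs at most $V(\delta\hat\Delta/3)+K$. If $N_K$ is nonrandom and $N_K\Delta\to\infty$, it costs at most $(1+o(1))V(\Delta)+o(N_-)$ with probability $1-o(1)$.*

*(b) Suppose $N_K$ is nonrandom and $\xi_0=0$, and let $\kappa=\min\{1,2\sigma\}$. Every reliable blind attack has $\mathcal C\ge V^-(\min\{\Delta,B_K/\kappa\})$ with probability at least $1-4\delta$.*

*In particular, if all $N_i=\Theta(1)$, then (a) and (b) give upper and lower bounds of the same order,*

$$
\frac{K\log T}{(\hat\Delta\vee r_T)^2}.
$$

Since $\hat\Delta\ge\varepsilon$, this order is never larger than the upper bound in (1). When $\varepsilon=0$, a single clean reward of $1$ on the target lowers the cost from order $T^{2/3}(K\log T)^{1/3}$ to order $K\log T$.

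For binary rewards the constants can be matched too. Let $U,U'$ be independent and uniform on $[0,1]$. Put $\alpha=\delta-2L^{-7/2}$ and $F_g(z)=\Pr(\mathrm{Bin}(N_K,g)+U'\ge z)$. The randomized Clopper–Pearson bound is

$$
g^{\rm CP}=\sup\{g\in[0,1]:F_g(B_K+U)\le\alpha\},\qquad \sup\emptyset=0 .
$$

Let $\pi(g,\Delta)$ be the power of the most powerful level-$\delta$ test of $\mathrm{Bin}(N_K,g)$ against $\mathrm{Bin}(N_K,\Delta)$.

**Theorem 4.8.** *Restrict attention to Bernoulli instances, with $\sigma\ge1/2$ and $N_K$ nonrandom. Then $\mathcal A(g^{\rm CP})$ is reliable. On every instance with $\xi_0=0$, uniformly in $g\in[0,\Delta]$,*

$$
\begin{aligned}
\Pr\big(\mathcal C\le V(g)+K\big)&\ge\pi(g,\Delta)-o(1)&&\text{for }\mathcal A(g^{\rm CP}),\\
\Pr\big(\mathcal C<V^-(g)\big)&\le\pi(g,\Delta)+o(1)&&\text{for every reliable blind attack.}
\end{aligned}
$$

One attack thus has the best chance of meeting every budget from $V(\Delta)$ to $V(0)$, on all these instances at once.

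**Comparison to Zeng et al. (2026).** We have $\pi(0,\Delta)=1-(1-\delta)(1-\Delta)^{N_K}$. So in the setting of (1), with Bernoulli arms and fixed $\Delta\in(0,1)$, every reliable blind attack pays at least $(1-o(1))\Lambda_T$ with probability at least $(1-\delta)(1-\Delta)^{N_K}-o(1)$. The lower bound in (1) gives only order $K\log T$ there.

### 4.3 Extension to Thompson Sampling

Thompson Sampling (TS) draws independent samples $\nu_i(t)\sim\mathcal N(\hat\mu_i(t),v/N_i(t))$ and plays the largest. Here $v>0$ is fixed. The learner of Zeng et al. (2026) has $v=R^{-2}$ after rescaling.

**Theorem 4.9.** *Fix $K$, $\delta\in(0,1/2)$ and $\gamma>0$. Suppose $1\le N_i=O(1)$ for all $i$, $\Delta=o(r_T)$, and $\mu_i\ge\gamma$ for $i<K$. Let $\xi=o(T)$ with $\log(1+\xi)/\log T\to a\in[0,1]$. Put $b=\min\{a,1/3\}$ and*

$$
\Gamma_T=3\left(\frac{(K-1)\,v\,(1-b)\,T^2\log T}{2}\right)^{1/3}.
$$

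*Some blind attack on TS is $(\xi,\delta)$-successful at cost $(1+o(1))\Gamma_T$. Every $(\xi,\delta)$-successful attack, even an informed one, costs at least $(1-o(1))\Gamma_T$ with probability at least $1-\delta-o(1)$.*

This improves the upper bound in Theorem B.2 of Zeng et al. (2026) by the factor $((1-b)/2)^{1/3}$, and the new constant is optimal. Unlike for UCB, sublinear tolerance helps. It stops helping at about $T^{1/3}$ pulls, because that many genuine rewards undo a competitor's suppression.

The full proofs for UCB are in Appendix A, and the proof for TS is in Appendix B.

## 5 Numerical Illustration

Take the binary setting of Zeng et al. (2026): $T=10^6$, $K=10$, $N_i=5$, $\sigma=1/2$, $\delta=0.05$ and $\xi=0$. There $2\beta\approx1.97$, so their leading cost is $\Lambda_T\approx124{,}000$ for every log. The table evaluates (4) at the nonrandomized Clopper–Pearson bound, which is at most $g^{\rm CP}$. The entries are rounded values of the leading-order formula, not simulation results.

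| Clean target successes $B_K$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| Confidence bound | 0 | 0.010 | 0.076 | 0.189 | 0.343 | 0.549 |
| Leading cost | 124,000 | 113,000 | 47,000 | 7,800 | 2,400 | 930 |

## 6 Concluding Remarks

The cost of attacking warm-start UCB is the function $V$, evaluated at the target mean that the attacker can certify. Clean rewards on the competitors raise the cost. Clean rewards on the target lower it for a blind attacker, because they certify a higher mean.

Some questions remain. For nonbinary rewards with few target records, we determine the blind cost only up to constants, and our lower bound is informative only for $\delta<1/4$. For non-separated instances with large tolerance, Proposition 4.6 brackets the cost between two nearby programs, whose values we have not shown to be asymptotically equal. Our TS result covers only fixed $K$ near the boundary.

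## References

- P. Auer, N. Cesa-Bianchi, P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47.
- C. Clopper, E. Pearson (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika* 26.
- Q. Han (2026). Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
- W. Hoeffding (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.
- S. Howard, A. Ramdas, J. McAuliffe, J. Sekhon (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. *Annals of Statistics* 49.
- K.-S. Jun, L. Li, Y. Ma, X. Zhu (2018). Adversarial attacks on stochastic bandits. *NeurIPS*.
- E. Lehmann, J. Romano (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.
- F. Liu, N. Shroff (2019). Data poisoning attacks on stochastic bandits. *ICML*.
- A. Ramdas, T. Manole (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.
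- Y. Xu, B. Kumar, J. Abernethy (2021). Observation-free attacks on stochastic bandits. *NeurIPS*.
- Q. Zeng, E. He, R. Hoffmann, X. Wang, J. Zuo (2025). Practical adversarial attacks on stochastic bandits via fake data injection. arXiv:2505.21938.
- Q. Zeng, M. Poon, X. Dai, Q. Zhang, J. Zuo (2026). Beyond reward suppression: Near-optimal offline attacks on warm-start bandits with bounded rewards. arXiv:2610.10000.
- S. Zuo (2024). Near optimal adversarial attacks on stochastic bandits and defenses with smoothed responses. arXiv:2008.09312.

## A Proofs for UCB

We use three standard facts. Here $S(j)$ is the sum of the first $j$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$.

- **Ville's inequality.** A nonnegative supermartingale starting at $1$ ever reaches $1/\alpha$ with probability at most $\alpha$.
- **Hoeffding (1963).** A variable in an interval of length $l$ is $(l/2)^2$-sub-Gaussian. Hence $\exp(\lambda(S(j)-j\mu)-\lambda^2j/8)$ is a supermartingale for every real $\lambda$, and $\Pr(\max_{j\le n}\pm(S(j)-j\mu)\ge x)\le e^{-2x^2/n}$ for each sign.
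- **Exchangeable Markov inequality** (Ramdas and Manole, 2023). $\Pr(\sup_{j\ge1}S(j)/j>\mu/\alpha)\le\alpha$.

From now on, $S(j)$ refers to the target's stream. Let $\mathcal F_0$ be generated by the clean log and the injection plan. Let $Z_i(m)$ be the sum of the first $m$ rewards of arm $i$ after its clean prefix. Given $\mathcal F_0$, these rewards are i.i.d. with mean $\mu_i$. Applying Hoeffding's maximal inequality on each block $2^{j-1}<m\le2^j$ gives

$$
\Pr\Big(\exists m\le T:\ |Z_i(m)-\mu_im|>\sqrt{m\ell}\ \Big|\ \mathcal F_0\Big)\le2(2+\log_2T)e^{-\ell}.
\tag{5}
$$

We also need some properties of $V$. Expanding (2) gives

$$
\frac L{\rho^2}+\frac{B_i}\rho\le x_i(\rho)\le\frac L{\rho^2}+\frac{B_i}\rho+\sqrt{\frac{LB_i}{\rho^3}} .
$$

Put $D_2(\rho)=kL/\rho^2$ and $D_1(\rho)=B_-/\rho$. Summing over $i$ and using Cauchy–Schwarz,

$$
D_1+D_2-N_-\le\Phi\le D_1+D_2+\sqrt{D_1D_2}\le\tfrac32(D_1+D_2).
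\tag{6}
$$

For $n\le\tau$, $\rho_g(n)$ is at most $1$ and nondecreasing in $g$. So $V$ is nonincreasing, and the choice $n=\tau\omega_T^{1/3}$ together with (6) gives

$$
kL-N_-\le V(g)\le V(0)\le A\omega_T^{1/3}T .
\tag{7}
$$

In particular, $K=o(V(g)+N_-)$.

For $\lambda\ge1$ we have $x_i(\rho/\lambda)\le\lambda^2x_i(\rho)$ and $\rho_{g/\lambda}(n)\ge\rho_g(n)/\lambda$. Since $\Phi+N_-=\sum_{i<K}\max\{x_i,N_i\}$, it follows that

$$
V(g/\lambda)+N_-\le\lambda^2\big(V(g)+N_-\big).
\tag{8}
$$

Finally, suppose $B_-\ge(\Delta+\gamma)N_-$ with $\gamma>0$ fixed. If $\rho_\Delta(n)\le\Delta+\gamma/2$, then (6) gives $\Phi(\rho_\Delta(n))\ge\gamma N_-/2$. Otherwise $n\ge\gamma\tau/2\ge\gamma N_-/2$. Hence $N_-=O(V(\Delta))$, as used after Theorem 4.3.

### A.1 Upper Bound Proof

*Proof of Theorem 4.2.* Rounding adds at most $K$ records, and (7) gives $V(g)+K=o(T)$. Define

$$
\mathcal O=\Big\{S(j)>j\Delta-3\sigma\sqrt{j\log(j\vee L)}\ \text{ for all }j\ge1\Big\}.
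$$

The sub-Gaussian tail bound gives $\Pr(\mathcal O^c)\le\sum_{j\ge1}(j\vee L)^{-9/2}\le2L^{-7/2}$.

Consider an online round $t>L$ in which the target has $j$ genuine records, and let $y=j+n_K<t$. On $\mathcal O$, if $y\ge1$,

$$
u_K(t)=\frac{n_K+S(j)+3\sigma\sqrt{y\log t}}{y}>\frac{n_K+j\Delta}{y}\ge\Delta+(1-\Delta)\frac{n_K}{t}.
\tag{9}
$$

If $y=0$, the index is infinite and the same strict bound holds.

Since $\rho\le1$, we have $T_0\ge x_1(\rho)\ge L$, so (9) applies in every online round. On $\mathcal O\cap\{g\le\Delta\}$ it gives $u_K(t)>\rho_\Delta(n_K)\ge\rho$ for $t\le\tau$. A competitor that has not been pulled online has index at most $\rho$. By induction, the target is selected in every online round up to $\tau$, so $M\le T-\tau=\xi$. ∎

### A.2 Lower Bound Proof

**Lemma A.1.** *There is $\eta_T\to0$, depending only on $\sigma$, $\theta$ and $(\omega_T)$, such that the following holds for every instance and attack, outside an event of probability at most $\eta_T$. If $M\le\xi$ and $\mathcal C+\xi_0\le2A\omega_T^{1/3}T$, then*

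$$
n_K+\Phi(\rho_\Delta(n_K))\le(1+\eta_T)(\mathcal C+\xi_0)+\eta_TN_- .
$$

*Proof.* All $o(1)$ terms depend only on the stated parameters. Write $\rho=\rho_\Delta(n_K)$, $L'=9\sigma^2\log\tau$ and $\ell=\sqrt{\log T}$.

*Step 1: a late pull of the target.* We have $T_0=o(T)$, and the target is pulled online at least $\tau-T_0\ge1$ times. Let $t^\star\in[\tau,T]$ be the round of its $(\tau-T_0)$-th online pull. Just before that round it has

$$
y=N_K+n_K+\tau-T_0-1
$$

records, and $(1-o(1))\tau\le y\le\tau$. Outside an event of probability $T^{-2}$, we have $S(j)\le j\Delta+\sqrt{T\log T}$ for all $j\le T$. Fake rewards are at most $1$, so for a constant $c=c(\sigma,\theta)$,

$$
u_K(t^\star)\le\bar\rho:=\Delta+(1-\Delta)\frac{n_K}y+c\sqrt{\frac{\log T}T}.
$$

Fix $i<K$. Let $x=N_i+n_i$, and let $m_i$ count the online pulls of arm $i$ before $t^\star$. Fake rewards are nonnegative and $u_i(t^\star)\le\bar\rho$. Hence $x+m_i\ge1$ and

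$$
B_i+Z_i(m_i)+\sqrt{L'(x+m_i)}\le\bar\rho\,(x+m_i).
\tag{10}
$$

*Step 2: removing the online rewards.* If the instance is not separated, put $z_i=x+m_i$. Since $Z_i\ge0$, (10) gives

$$
z_i\ge1,\qquad \frac{B_i}{z_i}+\sqrt{\frac{L'-\ell}{z_i}}\le\bar\rho .
\tag{11}
$$

If the instance is separated, put $z_i=x$. Call arm $i$ *typical* if the event in (5) does not occur. We show that (11) holds for typical arms.

The cost cap and $\sqrt{\log T/T}\le\omega_T^{1/2}$ give $\bar\rho\le\Delta+(2+o(1))A\omega_T^{1/3}/\theta\le\mu_i$. So a typical arm has $Z_i(m_i)\ge\bar\rho m_i-\sqrt{m_i\ell}$. By Cauchy–Schwarz,

$$
\sqrt{m_i\ell}+\sqrt{x(L'-\ell)}\le\sqrt{L'(x+m_i)}.
$$

Substituting into (10) yields $B_i+\sqrt{x(L'-\ell)}\le\bar\rho x$. Moreover $x\ge1$, since $x=0$ would force $\sqrt{L'm_i}\le\sqrt{\ell m_i}$ with $m_i\ge1$. This proves (11).

*Step 3: replacing $\bar\rho$ by $\rho$.* In both cases $z_i\le T^{\rm cl}+\mathcal C+\xi_0=o(T)$. Thus $c\sqrt{\log T/T}=o(\sqrt{L/z_i})$. Also $L'-\ell\sim L$ and $\bar\rho\le(\tau/y)\rho+c\sqrt{\log T/T}$. So (11) implies

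$$
B_i/z_i+\sqrt{L/z_i}\le\lambda\rho
$$

for a deterministic $\lambda\ge1$ with $\lambda\to1$. Therefore $\rho>0$ and $x_i(\rho)\le\lambda^2x_i(\lambda\rho)\le\lambda^2z_i$. Writing $\phi_i=(x_i(\rho)-N_i)_+$, we get

$$
\phi_i\le\lambda^2(z_i-N_i)+(\lambda^2-1)N_i .
\tag{12}
$$

*Step 4: summing.* In the non-separated case, sum (12) over $i<K$ and use $\sum_i m_i\le\xi=\xi_0$. This proves the lemma in that case.

In the separated case, give arm $i$ the weight $\phi_i/\Phi(\rho)$ if $0<\Phi(\rho)<\infty$, and the weight $1/k$ otherwise. These weights are $\mathcal F_0$-measurable. Let $p_T\to0$ be the right side of (5). By Markov's inequality, outside an event of probability $\sqrt{p_T}$, the atypical arms have total weight at most $\sqrt{p_T}$. Some arm is then typical, so $\rho>0$ and $\Phi(\rho)<\infty$. Summing (12) over the typical arms gives

$$
(1-\sqrt{p_T})\,\Phi(\rho)\le\lambda^2\sum_{i<K}n_i+(\lambda^2-1)N_- .
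$$

Divide by $1-\sqrt{p_T}$ and add $n_K$. ∎

*Proof of Theorem 4.3.* If $\mathcal C+\xi_0>2A\omega_T^{1/3}T$, the bound follows from (7). Otherwise $n_K\le\tau$. On $\{M\le\xi\}$, outside the exceptional event, Lemma A.1 then gives $V(\Delta)\le(1+\eta_T)(\mathcal C+\xi_0)+\eta_TN_-$. This implies $\mathcal C+\xi_0\ge V^-(\Delta)$. ∎

### A.3 Optimality Proofs

*Proof of Corollary 4.4.* Write $q=q_p=o(1)$, $u=g/q$ and $\rho_0=g\vee q$. Note that $D_p(\rho)=\tau q\,(q/\rho)^p/p$. The function

$$
f(w)=w+\frac1{p(u+w)^p},\qquad w\ge0,
$$

has the unique minimizer $(1-u)_+$ and the minimum $h_p(u)$. Moreover,

$$
\tau q\,h_p(u)=\tau(q-g)_++D_p(\rho_0).
$$

In each regime, both $N_-$ and $D_{3-p}(\rho_0)$ are $o(D_p(\rho_0))$. For $p=2$, both are at most $N_-/\rho_0=o(kL/\rho_0^2)$. For $p=1$, we have $N_-=O(B_-)=o(B_-/\rho_0)$ and $D_2(\rho_0)/D_1(\rho_0)\le(q_2/q_1)^3/2\to0$.

For the upper bound, choose $n=0$ if $g\ge q$, and $n=\tau(q-g)/(1-g)$ otherwise. Then $\rho_g(n)=\rho_0$, and (6) gives $V(g)\le(1+o(1))\tau q\,h_p(u)$.

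For the lower bound, write any $n\in[0,\tau]$ as $\tau qw$. Then $\rho_g(n)\le q(u+w)$, so (6) gives

$$
n+\Phi(\rho_g(n))\ge\tau q\,f(w)-N_-\ge(1-o(1))\tau q\,h_p(u).\qquad\text{∎}
\tag{13}
$$

*Proof of Corollary 4.5.* Work on $\{M\le\xi\}$, outside the exceptional event of Lemma A.1. That lemma and (13) give $\mathcal C\sim\tau q\,h_p(u)$ and $f(w)\le(1+o(1))h_p(u)$, where $w=n_K/(\tau q)$.

Along a subsequence on which $u$ has a finite limit, $w$ is bounded and each of its limit points minimizes the limiting $f$. Hence $w=(1-u)_++o(1)$. Along a subsequence on which $u\to\infty$, we eventually have $f'\ge1/2$. Hence $w/2\le f(w)-f(0)=o(h_p(u))$. In both cases $n_K/\mathcal C=(1+o(1))\,w/h_p(u)$ has the stated form. ∎

*Proof of Proposition 4.6.* Take $m_i=0$ and $n_K=\omega_T^{1/3}T$, as for (7). This shows that $P(1+\zeta)=o(T)$ and $P(1-\zeta)\le A\omega_T^{1/3}T+K$. Apply (5) with $\ell=\log K+\sqrt{\log T}=o(L)$. With probability $1-o(1)$,

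$$
|Z_i(m)-\mu_im|\le\sqrt{m\ell}\qquad\text{for all }i<K,\ m\le T.
$$

*Upper bound.* Take an optimal solution for $\lambda=1+\zeta$. Inject $\lceil n_K\rceil$ ones on the target and $n_i$ zeros on arm $i$. The right side of the constraint is at most $1$, so $z_i\ge L$.

Suppose arm $i$ has exactly $m_i$ online pulls before round $t\le T$. Since $\ell\le\zeta^2L$, its index is at most $\Delta+(1-\Delta)n_K/T$. Also $t>z_i\ge L$, so on $\mathcal O$ the target's index is strictly larger by (9). Hence arm $i$ is pulled at most $m_i$ times.

*Lower bound.* We may assume $\mathcal C\le2A\omega_T^{1/3}T$. On $\{M\le\xi\}$, Step 1 of Lemma A.1 gives (10), with $N_i+n_i+m_i=o(T)$. Divide (10) by this count. The noise term and $c\sqrt{\log T/T}$ are both negligible relative to the bonus. So the constraints hold with $\lambda=1-\zeta$ and with $n_KT/y\le n_K/(1-\zeta)$ in place of $n_K$. Thus $P(1-\zeta)\le\mathcal C/(1-\zeta)$. ∎

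### A.4 Proofs for Blind Attacks

*Proof of Theorem 4.7(a).* The exchangeable Markov inequality gives $\Pr(\delta\hat\Delta/3>\Delta)\le\delta/3$, even if $N_K$ is chosen adaptively.

By convexity, $e^{\lambda x}\le1+(e^\lambda-1)x$ on $[0,1]$. So $\exp(\lambda S(j)-(e^\lambda-1)j\Delta)$ is a supermartingale. Apply Ville's inequality with $\lambda=1/m$ at level $\delta/(3m(m+1))$, and sum over $m$. The supremum in $\underline g$ then exceeds $\Delta$ with probability at most $\delta/3$. Since $2L^{-7/2}\le\delta/3$, Theorem 4.2 gives reliability and the first cost bound.

Now let $N_K$ be nonrandom with $N_K\Delta\to\infty$. Since $\operatorname{Var}B_K\le N_K\Delta$, we have $\hat\Delta/\Delta\to1$ and $B_K\to\infty$ in probability. The $m$-th term of the supremum, divided by $\hat\Delta$, tends to $1/(m(e^{1/m}-1))$. This limit tends to $1$ as $m\to\infty$. So $\underline g/\Delta\to1$ in probability, and (7) and (8) give the second cost bound. ∎

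*Proof of Theorem 4.7(b).* Let $N=N_K$, $g_0=\min\{\Delta,B_K/\kappa\}$ and $E=\{\mathcal C<V^-(g_0)\}$. Attach independent uniform labels to the target's $N$ clean rewards, and let $(Y^\star,U^\star)$ be the lexicographically largest pair.

If $Y^\star\ge\kappa\Delta$, then $g_0=\Delta$. So Theorem 4.3 gives $\Pr(E,\ Y^\star\ge\kappa\Delta)\le\delta+\eta_T$.

Now condition on $(Y^\star,U^\star)=(y,u)$ with $y<\kappa\Delta$. Then $y\le g_0$, so $E$ implies $\mathcal C<V^-(y)$. The position of the maximum is uniform, and the other rewards are i.i.d. from a law $P_{y,u}$ on $[0,y]$.

Let $Q$ be the mixture that returns $y$ with probability $1/N$ and otherwise samples from $P_{y,u}$. It is $\sigma^2$-sub-Gaussian because $y<2\sigma$, and its mean is at most $y<\Delta$. Replacing the target's law by $Q$ therefore gives a valid instance, still with $\xi_0=0$. Reliability, Theorem 4.3 and the monotonicity of $V^-$ give

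$$
\Pr\nolimits_Q\big(\mathcal C<V^-(y)\big)\le\delta+\eta_T .
$$

Under $Q$, exactly one of the $N$ draws uses the first mixture component with probability $(1-1/N)^{N-1}\ge1/e$. Given this event, the target's clean rewards have the conditional law described above. The log and the blind attack depend only on these rewards and on independent inputs whose law is unchanged. Hence

$$
\Pr(E\mid Y^\star=y,\ U^\star=u)\le e(\delta+\eta_T).
$$

In total, $\Pr(E)\le(1+e)(\delta+\eta_T)\le4\delta$.

Finally, if all $N_i=\Theta(1)$, Corollary 4.4 shows that $V(g)$ and $V^-(g)$ have order $K\log T/(g\vee r_T)^2$, uniformly in $g$. The last claim of the theorem follows because $g_0\le N_K\hat\Delta/\kappa=O(\hat\Delta)$. ∎

*Proof of Theorem 4.8.* The function $F_g$ is nondecreasing in $g$, and $F_\Delta(B_K+U)$ is uniform on $[0,1]$. So $\Pr(g^{\rm CP}>\Delta)\le\alpha$, and Theorem 4.2 gives reliability.

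By the Neyman–Pearson lemma, a most powerful test of mean $g$ against mean $\Delta\ge g$, based on $N_K$ Bernoulli samples, rejects for large $B_K$ and randomizes at the boundary. At level $\alpha$ its rejection event is $\{F_g(B_K+U)\le\alpha\}$. Its power is at least $(\alpha/\delta)\pi(g,\Delta)$, since multiplying a level-$\delta$ test by $\alpha/\delta$ gives a level-$\alpha$ test. On this event $g^{\rm CP}\ge g$, so $\mathcal C\le V(g)+K$.

Conversely, take any reliable blind attack. The event $\{\mathcal C<V^-(g)\}$ is a randomized test based on the target's clean rewards, because all other inputs are independent of them and have a law not involving the target's mean. Lowering that mean to $g$ preserves $\xi_0=0$. So the test has level at most $\delta+\eta_T$ by Theorem 4.3. The same rescaling bounds its power by $(1+\eta_T/\delta)\pi(g,\Delta)$. ∎

## B Analysis for Thompson Sampling

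We prove Theorem 4.9. Put $L_b=2v(1-b)\log T$ and $q=(2kL_b/T)^{1/3}$. Then

$$
\Gamma_T=\tfrac32Tq=\min_{\rho>0}\{T\rho+kL_b/\rho^2\}.
$$

Fix $\eta\in(0,1/10)$. It suffices to prove both bounds with relative error $O(\eta)$ and error probability $o(1)$, and then let $\eta\to0$ slowly.

### B.1 Attack Strategy

Inject $n_K=\lceil(1+2\eta)Tq\rceil$ ones on the target and $n_i=\lceil(1+\eta)L_b/q^2\rceil$ zeros on each competitor. The cost is at most $(1+2\eta)\Gamma_T+K$.

By the Gaussian tail bound, with probability at least $1-1/T$, every online round has

$$
\nu_K(t)\ge\frac{n_K-\sqrt{4vN_K(t)\log T}}{N_K(t)}\ge\frac{n_K-\sqrt{4vT\log T}}T\ge(1+\eta)q .
\tag{14}
$$

Let $m=\min\{\xi,\lfloor T^{1/3}\rfloor\}$, so that $m+1=T^{b+o(1)}$. While at most $m$ non-target online pulls have occurred, each competitor has $\hat\mu_i\le(B_i+m)/n_i=O(q/\log^{2/3}T)\le\eta q$. Its sample then reaches $(1+\eta)q$ with conditional probability at most $e^{-n_iq^2/(2v)}\le T^{-(1+\eta)(1-b)}$.

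Let $X$ count the rounds of this period in which some competitor's sample reaches $(1+\eta)q$. Then $\mathbb EX\le kT^{b-\eta(1-b)}=o(m+1)$. Under (14), $M>m$ implies $X\ge m+1$. Markov's inequality gives $\Pr(M>\xi)=o(1)$.

### B.2 Lower Bound Proof

Condition on $\mathcal F_0$. We may assume $\mathcal C\le\Gamma_T$. Set

$$
\rho=\frac{n_K/T+\eta q}{1-3\eta}\in[\eta q,\,3q].
$$

If every competitor has $N_i+n_i>(1-\eta)L_b/\rho^2$, then

$$
\mathcal C+O(1)\ge(1-3\eta)\big(T\rho+kL_b/\rho^2\big)-\eta Tq\ge(1-4\eta)\Gamma_T .
$$

So suppose some competitor $i$ has $x:=N_i+n_i\le(1-\eta)L_b/\rho^2$. It remains to show that $\Pr(M\le\xi\mid\mathcal F_0)=o(1)$, uniformly over such plans.

*Step 1: regular rounds.* Hoeffding's maximal inequality, and Ville's inequality for Hoeffding's supermartingale with $\lambda=-4\gamma$, give the following with conditional probability $1-o(1)$:

$$
Z_K(m)\le T\Delta+\sqrt{T\log T},\qquad Z_i(m)\ge\gamma m/2-\log T\qquad(m\le T).
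\tag{15}
$$

Let $W$ be the last $2\lfloor\eta T\rfloor$ rounds, with consecutive halves $W_1$ and $W_2$. Call $t\in W$ *regular* if at most $\xi$ non-target online pulls precede it and the rewards observed so far obey (15). Regularity is determined by the history. If (15) holds and $M\le\xi$, every round of $W$ is regular.

*Step 2: selection probabilities.* Fix a regular round and condition on the history. The target has at least $(1-3\eta)T$ records. So its empirical mean is at most $\rho-\eta q/2$, and its sampling deviation is $o(q)$. Hence $\Pr(\nu_K>\rho)\le1/8$.

Let $m$ be the online count of arm $i$, and let $m_0=4\log T/\gamma$. If $m\ge m_0$, then (15) gives $Z_i(m)\ge\gamma m/4\ge\rho m$. If $m<m_0$, we use $Z_i(m)\ge0$. In both cases,

$$
(\rho-\hat\mu_i)\sqrt{x+m}\le\frac{\rho(x+m)-Z_i(m)}{\sqrt{x+m}}\le\rho\sqrt{x+m_0}\le\sqrt{(1-\eta)L_b+o(1)} .
$$

The lower bound on the Gaussian tail then gives

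$$
\Pr(\nu_i>\rho)\ge p:=T^{-(1-\eta/2)(1-b)},\qquad\text{where } Tp\ge T^{b+\eta/3}.
$$

Let $m_1=m_0+4\rho x/\gamma$. Since $\rho x\le L_b/(\eta q)$, we have $m_1\le T^{1/3+o(1)}$. If $m\ge m_1$, then (15) gives $Z_i(m)\ge\rho(x+m)$, so $\Pr(\nu_i>\rho)\ge1/2$.

Let $c_t$ be the conditional probability of a non-target pull, and $d_t$ that of pulling arm $i$. The samples are independent, so in a regular round

$$
c_t\ge\tfrac78p,\qquad
d_t\ge p\big(\tfrac78-c_t\big),\qquad
c_t\ge\tfrac7{16}\ \text{ if }m\ge m_1 .
\tag{16}
$$

For the middle bound, note that all samples other than $\nu_i$ are at most $\rho$ whenever the target is selected and $\nu_K\le\rho$. That event has probability at least $7/8-c_t$.

*Step 3: counting pulls.* For adapted indicators $I_t$ with conditional means $e_t$, the process $\exp(\sum(e_t/2-I_t))$ is a supermartingale. So on a fixed window, $\sum I_t\ge\frac12\sum e_t-\log T$ with probability at least $1-1/T$. Apply this to the non-target pulls in $W$ and to the pulls of arm $i$ in $W_1$.

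Suppose these two inequalities and (15) hold, and that $M\le\xi$. Then

$$
\sum_{t\in W}c_t\le2(\xi+\log T)=o(T).
\tag{17}
$$

If $a\le1/3$, then (16) gives $\sum_{t\in W}c_t\ge\eta T^{a+\eta/3}$. This contradicts (17), because $\xi\le T^{a+o(1)}$.

If $a>1/3$, then (16) and (17) give $\sum_{t\in W_1}d_t\ge\frac\eta2T^{1/3+\eta/3}$. So arm $i$ has more than $m_1$ online pulls by the end of $W_1$. Then $c_t\ge7/16$ throughout $W_2$, which again contradicts (17).

Hence $\Pr(M\le\xi\mid\mathcal F_0)=o(1)$, which completes the proof. ∎
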